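\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fd}{\F_d}
\newcommand{\Fo}{\F_o}
\newcommand{\jf}{\mathbb{JF}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\be}{\mathcal{B}}
\newcommand{\just}{\mathfrak{J}}
\newcommand{\tild}{\mathord{\sim}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\br}{\mathbf{b}}
\DeclareMathOperator{\SV}{SV}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\im}{Im}

\title{The Justification Frames that Guarantee Tree-Like Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

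\begin{document}
\maketitle

\begin{abstract}
In justification theory, the value of a fact is that of its best explanation, and a system is \emph{consistent} if a fact and its negation always receive opposite values.
Marynissen and Bogaerts stated that a tree-like system is consistent whenever its frame is complementary and its branch evaluation respects negation.
We show, in ZFC, that this already fails for a logic program with one atom and two rules.
We then determine the exact range of validity of the statement, for frames of any cardinality: a frame is tree-like consistent under all negation-respecting branch evaluations if and only if it is complementary and \emph{piecewise linear}.
If only Borel evaluations that respect negation are admitted, complementarity alone is necessary and sufficient.
\end{abstract}

\section{Introduction}

Justification theory \cite{D93,DBS15} describes the semantics of rule-based formalisms, such as logic programs and nested fixpoint definitions, by means of two ingredients.
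A \emph{frame} lists the rules, which can be chained into explanations called \emph{justifications}.
A \emph{branch evaluation} judges the individual lines of argument in such an explanation.
Varying the evaluation over a fixed frame yields, among others, the supported, stable and well-founded semantics.
Justifications can be taken to be trees or graphs; this paper is about trees.

A fact $x$ and its negation $\tild x$ are justified separately, so nothing in the definitions forces their values to be opposite.
If they are not, $x$ can be rejected although there is no acceptable explanation of $\tild x$.
Finding conditions that exclude such behaviour is the \emph{consistency problem}.
The earlier work on it is as follows.
\begin{itemize}
\item Denecker \cite{D93} proved tree-like consistency for the completion, stable and well-founded evaluations.
\item Marynissen et al.\ \cite{MPBD18} treated these three and the Kripke-Kleene evaluation for graph-like justifications, and found an evaluation that is not graph-like consistent.
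\item Marynissen et al.\ \cite{MBD20} translated justifications into strategies in a game. This gave sufficient conditions on the evaluation, valid for finite frames.
\item Marynissen and Bogaerts \cite[Theorem 3.2]{MB22} stated that tree-like consistency needs only two hypotheses: the frame is complementary, and the evaluation respects negation.
\end{itemize}

The last statement would subsume all other results on the tree-like problem, but it is false.
We give a counterexample on the frame of the program $\{p\gets p;\ p\gets \mathit{not}\ p\}$.
Our main theorem replaces the statement by two equivalences, both for frames of arbitrary cardinality and for evaluations that respect negation:
\emph{a frame is consistent under all Borel evaluations exactly when it is complementary, and under all evaluations exactly when it is complementary and piecewise linear.}
The last condition says, roughly, that in each recursive block either the rules for the facts or the rules for their negations make at most one recursive call each.
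In both cases consistency persists when the three truth values are replaced by a completely distributive lattice with an order-reversing involution.

Several of our tools come from the theory of infinite games.
The counterexample adapts the folklore strategy-stealing argument for ultrafilter games.
The Borel case combines the game of \cite{MBD20} with Martin's determinacy theorem \cite{M75}; Bordais et al.\ \cite{BBL21} carried out a similar transfer for concurrent games.
Most of the work lies in showing that piecewise linearity is necessary.
One step uses Bernstein sets in the manner of Gale and Stewart \cite{GS53} (see also \cite{FLS14}).
That step does not reach rules such as ``$x$ holds if uncountably many of these facts hold''.
For those we use stationary sets, with a construction of branches of the kind familiar from Namba forcing and tagged trees \cite{RS87}.

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:problem} contains the counterexample and the main theorem.
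Sections~\ref{sec:pos} and~\ref{sec:neg} develop the constructions behind sufficiency and necessity.
They are combined in Section~\ref{sec:result}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelims}

We work in ZFC and use the framework of \cite{MB22}.
A \emph{fact space} is a set $\F\supseteq\{\Tr,\Fa,\Un\}$ with an involution $\tild$ that swaps $\Tr$ and $\Fa$ and whose only fixed point is $\Un$.
We apply $\tild$ elementwise to sets and sequences.
The truth values are ordered by $\Fa<\Un<\Tr$.

\begin{definition}
A \emph{justification frame} $\jf=\langle\F,\Fd,R\rangle$ consists of a fact space, a set $\Fd=\tild\Fd\subseteq\F\setminus\{\Tr,\Fa,\Un\}$ of \emph{defined} facts, and a set $R$ of \emph{rules} $x\gets A$ with $x\in\Fd$ and $\emptyset\neq A\subseteq\F$, at least one for each $x\in\Fd$.
The bodies of the rules for $x$ are its \emph{cases}; they form the set $\jf(x)$.
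Facts in $\Fo=\F\setminus\Fd$ are \emph{open}.
\end{definition}

A \emph{selection function} for $x$ picks an element $s(A)\in A$ from each case $A$ of $x$.
Its image is written $\im(s)$.

\begin{definition}\label{def:compl}
A frame is \emph{complementary} if for each $x\in\Fd$:
\begin{enumerate}
\item whenever $s$ is a selection function for $x$, the set $\tild\im(s)$ includes a case of $\tild x$;
\item each case of $x$ includes $\tild\im(s)$ for some selection function $s$ for $\tild x$.
\end{enumerate}
\end{definition}

We say that a set of facts \emph{supports} $x$ if it includes a case of $x$.
Complementarity has several equivalent forms \cite{MPBD18}, and we will mostly use the following one.

\begin{lemma}\label{lem:dual}
A frame is complementary if and only if, for all $x\in\Fd$ and $M\subseteq\F$, exactly one of the following holds: $M$ supports $x$, or $\tild(\F\setminus M)$ supports $\tild x$.
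\end{lemma}
\begin{proof}
Let the frame be complementary.
If $M$ does not support $x$, select from each case of $x$ an element outside $M$; by item 1, $\tild(\F\setminus M)$ supports $\tild x$.
If $M$ supports $x$, then by item 2 every case of $\tild x$ meets $\tild M$, so $\tild(\F\setminus M)$ does not support $\tild x$.

Conversely, $M=\F\setminus\im(s)$ never supports $x$, which gives item 1.
If $M$ is a case of $x$, then every case of $\tild x$ meets $\tild M$, and selecting elements in $\tild M$ gives item 2.
\end{proof}

\begin{definition}
A \emph{justification} for $x\in\Fd$ is a rooted tree labeled with facts, in which the root has label $x$, the leaves have open labels, and every other node has a defined label $y$ such that the labels of its children form a case of $y$.
The justifications for $x$ are collected in $\just(x)$.
\end{definition}

These are the locally complete tree-like justifications rooted in $x$ of \cite{MB22}.
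Since every defined fact has a rule, each rule for $x$ is the top of some justification.

\begin{definition}
A \emph{branch} is an infinite sequence of defined facts, or a finite sequence of facts in which just the last one is open.
We write $\Br(x)$ for the set of branches that start with $x$.
For $J\in\just(x)$, we write $B_J\subseteq\Br(x)$ for the set of label sequences of maximal paths from the root of $J$.
A \emph{branch evaluation} $\be$ assigns a fact to each branch.
It \emph{respects negation} if $\be(\tild\br)=\tild\be(\br)$ for all $\br$.
A frame with a branch evaluation is a \emph{justification system}.
\end{definition}

As we consider one frame at a time, we specify evaluations only on the branches of that frame.

\begin{definition}
An \emph{interpretation} is a map $I\colon\F\to\{\Tr,\Fa,\Un\}$ that commutes with $\tild$ and fixes the three truth values.
The \emph{supported value} of $x\in\Fd$ is\footnote{Branches are read from the root, as in the proofs of \cite[Section 5]{MB22}. Also counting branches from other nodes labeled $x$ can only lower supported values, so Proposition~\ref{prop:counter} holds under that reading too.}
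\begin{equation}\label{eq:sv}
\SV(x,I)=\bigvee_{J\in\just(x)}\ \bigwedge_{\br\in B_J} I(\be(\br)).
\end{equation}
\end{definition}

\section{The Consistency Problem}\label{sec:problem}

\begin{definition}
A frame is \emph{consistent under} $\be$ if $\SV(\tild x,I)=\tild\SV(x,I)$ for all $x\in\Fd$ and all interpretations $I$.
\end{definition}

For a complementary frame and an evaluation that respects negation, one has $\SV(\tild x,I)\le\tild\SV(x,I)$ \cite[Proposition 5.3]{MB22}.
The reverse inequality can fail.
Consider the frame with $\Fd=\{p,\tild p\}$ and the rules
\begin{equation}\label{eq:frame}
p\gets p,\qquad p\gets\tild p,\qquad \tild p\gets p,\tild p.
\end{equation}
It is complementary, as is immediate from Definition~\ref{def:compl}.
Fix a non-principal ultrafilter $\mathcal U$ on $\N$.
For an infinite branch $\br=x_0\to x_1\to\cdots$, put $N(\br)=\{n\mid x_n=\tild p\}$.
Let $\be_{\mathcal U}(\br)$ be $\Tr$ if $N(\br)\in\mathcal U$, and $\Fa$ otherwise.
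Finite branches are mapped to their last element.
This evaluation respects negation because $N(\tild\br)=\N\setminus N(\br)$.
It differs from the well-founded evaluation only on branches that switch between $p$ and $\tild p$ infinitely often.

\begin{proposition}\label{prop:counter}
In the frame \eqref{eq:frame} under $\be_{\mathcal U}$, we have $\SV(p,I)=\SV(\tild p,I)=\Fa$ for every $I$.
\end{proposition}
\begin{proof}
Suppose that a justification $J$ for $p$ or for $\tild p$ has only branches of value $\Tr$.
Two kinds of paths are available in $J$.
\begin{enumerate}
\item[(a)] From a node labeled $p$, some path through nodes labeled $p$ reaches a node labeled $\tild p$. Otherwise $J$ would have a branch with $N(\br)$ finite.
\item[(b)] From a node labeled $\tild p$ at depth $d$, and for any $d'>d$, some path through nodes labeled $\tild p$ reaches a node labeled $p$ at depth $d'$. This holds because each node labeled $\tild p$ has children with both labels.
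\end{enumerate}
By (a), some node has label $\tild p$.
Let $d_0$ be its depth and put $d_1=d_0+1$.
We take two copies of the path from the root to this node, and extend the first at odd stages and the second at even stages.
At stage $n\geq1$, the path to be extended ends in $\tild p$ at a depth smaller than $d_n$.
Extend it by (b) to a node labeled $p$ at depth $d_n$, and then by (a) to a node labeled $\tild p$, whose depth we call $d_{n+1}$.

In the limit we obtain $\br,\br'\in B_J$.
On each interval $[d_n,d_{n+1})$ with $n\geq 1$, one of them is constantly $p$.
So $N(\br)\cap N(\br')$ is finite, although both sets belong to $\mathcal U$.
This is a contradiction.
\end{proof}

This refutes Theorem 3.2 of \cite{MB22}.
The gap lies in the proof of Theorem 4.5 of that paper, which forms the tree of finite prefixes of a set of branches and identifies the paths of this tree with the given branches.
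In general, an infinite path of the tree is only a limit of the given branches, and an evaluation need not be preserved under limits.

A further hypothesis is therefore needed, and it can be placed on the evaluation or on the frame.
For the first option, give $\Br(x)$ the topology whose basic open sets consist of all branches with a given finite prefix.

\begin{definition}
An evaluation $\be$ is \emph{Borel} if $\Br(x)\cap\be^{-1}(M)$ is a Borel subset of $\Br(x)$ for all $x\in\Fd$ and $M\subseteq\F$.
\end{definition}

The supported, Kripke-Kleene, stable and well-founded evaluations (see \cite{MBD20}) are Borel on every frame.
They are defined by conditions on finite prefixes, which give open sets, and by the condition that the sign of the facts is eventually positive, or eventually negative, which gives $F_\sigma$ sets.

\begin{definition}\label{def:linear}
Let $\Fo\subseteq W\subseteq\F$.
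A set $L\subseteq\F\setminus W$ is \emph{linear over} $W$ if for every $x\in L$ and every case $A$ of $x$, either $A\cap W$ supports $x$, or $(A\cap W)\cup\{y\}$ supports $x$ for some $y\in A\cap L$.

A frame is \emph{piecewise linear} if there is a sequence $(L_\alpha)_{\alpha<\theta}$, indexed by an ordinal, such that each $L_\alpha$ is linear over
\[
W_\alpha=\Fo\cup\bigcup_{\beta<\alpha}(L_\beta\cup\tild L_\beta),
\]
and $W_\theta=\F$.
\end{definition}

Thus, up to redundant rules, a rule for a fact in $L_\alpha$ uses any number of earlier facts and at most one further fact, which lies in $L_\alpha$.
No such bound is imposed on the rules for $\tild L_\alpha$.
The name is borrowed from the corresponding class of Datalog programs \cite{AGT03}.

\begin{example}
Over any set of vertices, let the rules for the facts $r_{ac}$ be $r_{ac}\gets e_{ac}$ and $r_{ac}\gets e_{ab},r_{bc}$, where the facts $e_{ab}$ are open.
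Add the rule $\tild r_{ac}\gets\tild\im(s)$ for each selection function $s$ for $r_{ac}$.
This frame for reachability is piecewise linear, with $L_0$ the set of all $r_{ac}$.
\end{example}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\jf$ be a justification frame of any cardinality.
\begin{enumerate}
\item $\jf$ is consistent under every Borel branch evaluation that respects negation if and only if $\jf$ is complementary.
\item $\jf$ is consistent under every branch evaluation that respects negation if and only if $\jf$ is complementary and piecewise linear.
\end{enumerate}
\end{theorem}

\section{Constructing a Justification}\label{sec:pos}

Let $X\subseteq\Br(x)$, and suppose that no justification for $x$ has all its branches in $X$.
We look for a justification for $\tild x$ whose negated branches all avoid $X$.
We will find one if $X$ is Borel, and also if the frame is piecewise linear.
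In this section and the next, $\jf$ is a fixed complementary frame.
It is convenient to draw the justifications for $x$ and for $\tild x$ in a single tree.

\begin{definition}
An \emph{arena} is a rooted tree $T$ in which, for each non-leaf node $t$, certain subsets of the set $T(t)$ of children are declared \emph{large}.
We require that $T(t)$ is large, that $\emptyset$ is not, and that supersets of large sets are large.
A subset of $T(t)$ is \emph{blocking} if it meets every large set; equivalently, if its complement is not large.
The maximal paths from the root are the \emph{branches} of $T$ and form the set $[T]$.

A \emph{pro-tree from} $t$ is a subtree $S$ with root $t$ such that $S(s)$ is large for every $s\in S$ that is not a leaf of $T$.
A \emph{con-tree} is defined likewise with blocking sets.
In both cases, $[S]$ is the set of branches of $T$ that pass through $t$ and then stay in $S$.

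A set $X\subseteq[T]$ is \emph{determined at} $t$ if $[S]\subseteq X$ for some pro-tree $S$ from $t$, or $[S]\cap X=\emptyset$ for some con-tree $S$ from $t$.
When $t$ is not mentioned, it is the root.
The arena is \emph{determined} if all subsets of $[T]$ are.
\end{definition}

Large sets and blocking sets are nonempty, so every node of a pro-tree or con-tree $S$ lies on a branch in $[S]$.

For $x\in\Fd$, let $T_x$ be the arena whose nodes are the nonempty finite prefixes of the branches in $\Br(x)$.
We identify each child of a node with its last fact.
At a node ending in $y\in\Fd$, the large sets are the sets that support $y$.
Thus $[T_x]=\Br(x)$.

\begin{lemma}\label{lem:dict}
A set $X\subseteq\Br(x)$ is determined in $T_x$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $B_J\subseteq X$ for some $J\in\just(x)$;
\item[(b)] $B_J\subseteq\tild(\Br(x)\setminus X)$ for some $J\in\just(\tild x)$.
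\end{enumerate}
The two never hold together.
Moreover, $T_x$ is determined if and only if $T_{\tild x}$ is.
\end{lemma}
\begin{proof}
A justification becomes a pro-tree when we keep, from the root down, one child per label.
A pro-tree becomes a justification when we shrink, from the root down, each set of children to a case.
Neither operation adds branches.
So (a) says that $[S]\subseteq X$ for some pro-tree $S$.

By Lemma~\ref{lem:dual}, a set $M$ is blocking at a node ending in $y$ exactly when $\tild M$ supports $\tild y$.
Hence $\tild$ maps the con-trees of $T_x$ onto the pro-trees of $T_{\tild x}$, and the pro-trees of $T_x$ onto the con-trees of $T_{\tild x}$.
This proves the last claim, and shows that (b) says that $[S]\cap X=\emptyset$ for some con-tree $S$.
Finally, a pro-tree and a con-tree share a branch, since large sets meet blocking sets.
\end{proof}

We use Martin's theorem in the following form \cite[Theorem 20.5]{K95}.
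Let two players alternately choose elements of an arbitrary discrete set, subject to rules that always leave a legal move.
If the set of infinite plays won by the first player is Borel, then one of the players has a winning strategy.

\begin{proposition}\label{prop:borel}
Every Borel set $X\subseteq\Br(x)$ is determined in $T_x$.
\end{proposition}
\begin{proof}
Consider the game of \cite{MBD20}.
Starting from $x_0=x$, the first player chooses a case $A_n$ of $x_n$ and the second chooses $x_{n+1}\in A_n$.
Once an open fact is reached, both make dummy moves forever.
The first player wins if the branch $x_0\to x_1\to\cdots$ is in $X$.
The branch depends continuously on the play, so Martin's theorem applies.

If the first player has a winning strategy, the sequences of facts that can arise under it form a pro-tree $S$ with $[S]\subseteq X$.

Suppose the second player has a winning strategy $\tau$.
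We build a subtree $S$ of $T_x$, attaching to each of its nodes $t$ a position $\pi_t$ that is played according to $\tau$ and has $t$ as its sequence of facts.
The root gets the initial position.
If $t$ ends in $y\in\Fd$, put $S(t)=\{\tau(\pi_t,A)\mid A\in\jf(y)\}$.
This set meets every case of $y$, so it is blocking.
For each $z\in S(t)$, choose one $A$ with $\tau(\pi_t,A)=z$ and attach the position $(\pi_t,A,z)$ to the child $z$.
Every branch of the con-tree $S$ then comes from a play according to $\tau$, and so lies outside $X$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $L$ be linear over $W$.
If $T_y$ is determined for all $y\in W\cap\Fd$, then $T_x$ is determined for all $x\in L$.
\end{lemma}
\begin{proof}
Fix $x\in L$ and $X\subseteq\Br(x)$.
Call a node of $T_x$ \emph{won} if some pro-tree $S$ from it has $[S]\subseteq X$.
A node with a large set of won children is won.
If a node ends in $W$ and is not won, then some con-tree from it avoids $X$.
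This is trivial for a leaf, and otherwise follows from the hypothesis, since the subtree at a node ending in $y$ is a copy of $T_y$.

Assume that the root is not won.
For a node $t$ that ends in $y\in L$ and is not won, put
\[
P_t=\{z\in W\mid \text{the child $z$ of $t$ is won}\},\qquad
Q_t=\{z\in L\mid P_t\cup\{z\}\text{ supports }y\}.
\]
As $t$ is not won, $P_t$ does not support $y$, and no child in $Q_t$ is won.
The set $Q_t\cup(W\setminus P_t)$ is blocking.
Indeed, if a case $A$ of $y$ misses $W\setminus P_t$, then $A\cap W\subseteq P_t$ does not support $y$, and linearity yields an element of $A\cap Q_t$.

Build a con-tree $S$ from the root as follows.
At a node $t$ as above, keep the children in $Q_t\cup(W\setminus P_t)$.
At the children in $Q_t$, continue in the same way.
At the children in $W\setminus P_t$, attach con-trees that avoid $X$.

A branch of $S$ that enters $W$ is not in $X$.
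Any other branch $\br$ of $S$ moves from each of its nodes $t$ to an element of $Q_t$.
Suppose that such a $\br$ is in $X$.
For each $t$ on $\br$, attach to $\br$ pro-trees witnessing that the children in $P_t$ are won.
The result is a pro-tree from the root with all its branches in $X$, contrary to our assumption.
Hence $[S]\cap X=\emptyset$.
\end{proof}

\begin{corollary}\label{cor:linear}
If $\jf$ is piecewise linear, then $T_x$ is determined for every $x\in\Fd$.
\end{corollary}
\begin{proof}
Use induction along $(L_\alpha)_{\alpha<\theta}$.
Lemma~\ref{lem:linear} handles $L_\alpha$, and Lemma~\ref{lem:dict} then handles $\tild L_\alpha$.
\end{proof}

\section{Constructing an Undetermined Set}\label{sec:neg}

This section proves the converse of Corollary~\ref{cor:linear}.
We first show that determinacy passes to arenas in which some children have been settled in advance.
We then look for undetermined sets in such arenas.

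\begin{definition}
A \emph{window} for $y\in\Fd$ is a pair $(P,Q)$ of disjoint sets of facts, with $Q\subseteq\Fd$, such that $P\cup Q$ supports $y$ and $P$ does not.

A \emph{restriction} of $T_x$ is an arena obtained from the root down as follows.
At each retained node $t$, ending in $y$, choose a window $(P_t,Q_t)$ for $y$.
Retain the children in $Q_t$, and declare $A\subseteq Q_t$ large if $P_t\cup A$ supports $y$.
\end{definition}

A window treats the facts in $P$ as true and those outside $P\cup Q$ as false.
Since $Q\neq\emptyset$, restrictions have no leaves.

\begin{lemma}\label{lem:restrict}
If $T_x$ is determined, so is each of its restrictions $T'$.
\end{lemma}
\begin{proof}
Given $X'\subseteq[T']$, let $X\subseteq\Br(x)$ consist of $X'$ and of all branches whose first step out of $T'$ goes from a node $t$ to an element of $P_t$.

Let $S$ be a pro-tree of $T_x$ with $[S]\subseteq X$.
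Each node of $S$ lies on a branch in $[S]$, so $S(t)\subseteq P_t\cup Q_t$ for all $t\in S\cap T'$.
Hence $S(t)\cap Q_t$ is large in $T'$, and $S\cap T'$ is a pro-tree of $T'$ with all its branches in $X'$.

Let $S$ be a con-tree of $T_x$ with $[S]\cap X=\emptyset$.
Then $S(t)\cap P_t=\emptyset$ for all $t\in S\cap T'$.
If $A\subseteq Q_t$ is large in $T'$, then $S(t)$ meets $P_t\cup A$, and therefore meets $A$.
So $S\cap T'$ is a con-tree of $T'$ that avoids $X'$.
\end{proof}

The next lemma finds a set of facts whose rules behave like disjunctions as far as countable unions can tell.

\begin{lemma}\label{lem:sigma}
Suppose that $T_x$ is determined for every $x\in\Fd$.
Let $\Fo\subseteq W=\tild W\subsetneq\F$ and $K=\F\setminus W$.
Then there is a nonempty $K_0\subseteq K$ such that for every $x\in K_0$:
\begin{enumerate}
\item[(a)] if $A$ supports $x$, then so does $A\cap(W\cup K_0)$;
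\item[(b)] if $P\subseteq W$, $A_0,A_1,\ldots\subseteq K$, and $P\cup\bigcup_nA_n$ supports $x$, then some $P\cup A_n$ supports $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_0$ be the set of $x\in K$ for which (b) fails.
For an ordinal $\alpha>0$, let $Z_\alpha$ consist of $\bigcup_{\beta<\alpha}Z_\beta$ and of all $x\in K$ that have a window $(P,Q)$ with $Q\subseteq\bigcup_{\beta<\alpha}Z_\beta$.
Let $Z$ be the set at which this sequence stabilizes, and put $K_0=K\setminus Z$.
Every $x\in K_0$ satisfies (b).
It also satisfies (a), since otherwise $(A\setminus Z,A\cap Z)$ would be a window that puts $x$ in $Z$.
It remains to derive a contradiction from $K=Z$.

\emph{Choice of windows.}
The \emph{rank} of $y\in K$ is the least $\alpha$ with $y\in Z_\alpha$.
For each $y\in K$ we fix a window $(P_y,Q_y)$ with $Q_y\subseteq K$.
If $y\notin Z_0$, we take one in which all elements of $Q_y$ have smaller rank than $y$.
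If $y\in Z_0$, we take sets $P,A_0,A_1,\ldots$ that violate (b), put $P_y=P$ and $Q_y=\bigcup_nA_n$, and let $h_y(z)$ be the least $n$ with $z\in A_n$.
For $y\in Z_0$ we then have:
\begin{equation}\label{eq:two}
\text{if $A\subseteq Q_y$ and $P_y\cup A$ supports $y$, then $h_y$ takes at least two values on $A$.}
\end{equation}

For $y\in K$, also put $P'_y=\F\setminus\tild(P_{\tild y}\cup Q_{\tild y})$ and $Q'_y=\tild Q_{\tild y}\subseteq K$.
By Lemma~\ref{lem:dual}, for all $A\subseteq Q'_y$,
\[
P'_y\cup A\text{ supports }y
\iff
P_{\tild y}\cup(Q_{\tild y}\setminus\tild A)\text{ does not support }\tild y.
\]
So $(P'_y,Q'_y)$ is a window for $y$.
At a node that uses this window, a set $A\subseteq Q'_y$ is blocking exactly when $P_{\tild y}\cup\tild A$ supports $\tild y$.

\emph{The restriction.}
Take any $x\in K$.
We define a restriction $T'$ of $T_x$ in which each node is either \emph{direct} or \emph{mirrored}; the root is direct.
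\begin{itemize}
\item A direct node ending in $y$ uses $(P_y,Q_y)$. If $y\in Z_0$, the node is a \emph{fork}, and its child $z$ gets the number $h_y(z)$.
\item A mirrored node ending in $y$ uses $(P'_y,Q'_y)$. If $\tild y\in Z_0$, the node is a \emph{fork}, and its child $z$ gets the number $h_{\tild y}(\tild z)$.
\end{itemize}
The children of a fork are of the opposite kind, and the children of any other node are of the same kind as their parent.
A step from a node that is not a fork lowers the rank of the last fact if the node is direct, and the rank of its negation if the node is mirrored.
Hence every branch $\br$ of $T'$ passes infinitely many forks, of alternating kinds.
Let $\varphi(\br)\in\N^\N$ be the sequence of numbers on $\br$.

\emph{The undetermined set.}
Let $S$ be a pro-tree of $T'$.
Every node of $S$ has a descendant in $S$ that is a direct fork.
By \eqref{eq:two}, each direct fork in $S$ has two children in $S$ with different numbers.
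So we can choose direct forks $t_\sigma\in S$, for all finite binary words $\sigma$, such that $t_{\sigma0}$ and $t_{\sigma1}$ descend from differently numbered children of $t_\sigma$.
For $\xi\in\{0,1\}^\N$, let $\br_\xi\in[S]$ be the branch through all $t_\sigma$ with $\sigma$ a prefix of $\xi$.
The map $\xi\mapsto\varphi(\br_\xi)$ is continuous and injective, so $\varphi([S])$ contains a copy of the Cantor space.
The same holds for every con-tree $S$, by using the mirrored forks and \eqref{eq:two} for $\tild y$.

Let $Y\subseteq\N^\N$ be a Bernstein set, that is, neither $Y$ nor its complement contains a copy of the Cantor space (see \cite[8.24]{K95}).
Then $\varphi^{-1}(Y)$ is not determined in $T'$, contradicting Lemma~\ref{lem:restrict}.
\end{proof}

If $K$ is countable, then $K_0$ is already linear over $W$: apply (b) to singletons.
In general, the non-large sets at a node can form a $\sigma$-ideal that contains all singletons.
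The following theorem deals with this situation, without any assumption on the cardinalities involved.

\begin{theorem}\label{thm:stationary}
Let $T$ be an arena without leaves such that
\begin{enumerate}
\item[(i)] at each node, a countable union of non-large sets is not large;
\item[(ii)] each branch passes infinitely many nodes at which no singleton is large.
\end{enumerate}
Then there are a set $X\subseteq[T]$ and a node at which $X$ is not determined.
\end{theorem}
\begin{proof}
Assume that every subset of $[T]$ is determined at every node.

\emph{Step 1: null sets.}
A \emph{guide} $H$ assigns a blocking set $H(t)$ to each node $t$.
By (i), the nodewise intersection of countably many guides is a guide.
A branch \emph{follows $H$ from $t$} if it passes through $t$ and, from there on, moves from each node $s$ to an element of $H(s)$.
Let $G(H)$ be the set of branches that follow $H$ from some node.
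Call $X\subseteq[T]$ \emph{null} if it is disjoint from some $G(H)$.

Subsets and countable unions of null sets are null, and so is the complement of each $G(H)$.
The set $[T]$ is not null, because blocking sets are nonempty.
Each singleton $\{\br\}$ is null: use the guide that omits the next node of $\br$ at those nodes of $\br$ where no singleton is large, and apply (ii).

\emph{Step 2: a set that is not null includes $[S]$ for some pro-tree $S$ from some node.}
Suppose that $X$ includes no such $[S]$.
Then for each node $t$ there is a con-tree $C_t$ from $t$ that avoids $X$.
Let $H(s)$ be the intersection of the sets $C_t(s)$ over all $t$ with $s\in C_t$.
These $t$ lie on the finite path from the root to $s$, so $H$ is a guide.
A branch that follows $H$ from $t$ stays in $C_t$ and therefore is not in $X$.
So $X$ is null.

\emph{Step 3: ranking the branches.}
Let $\lambda$ be the least cardinal such that some union of $\lambda$ null sets is not null.
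By Step 1, $\lambda$ exists and is uncountable.
It is regular, since otherwise such a union could be regrouped into fewer than $\lambda$ unions of fewer than $\lambda$ null sets each.
Fix null sets $N_\alpha$, for $\alpha<\lambda$, whose union is not null.
Recursively choose guides $H_\alpha$ such that $G_\alpha=G(H_\alpha)$ is disjoint from the null set
\[
N_\alpha\cup\bigcup_{\beta<\alpha}\bigl([T]\setminus G_\beta\bigr).
\]
The sets $G_\alpha$ decrease, and $D=[T]\setminus\bigcap_{\alpha<\lambda}G_\alpha$ includes every $N_\alpha$, so $D$ is not null.
For $\br\in D$, let $\chi(\br)$ be the least $\alpha$ with $\br\notin G_\alpha$.

\emph{Step 4: if $S$ is a pro-tree from a node $t$ and $[S]\subseteq D$, then $\chi([S])$ contains all ordinals of cofinality $\omega$ in some closed unbounded subset of $\lambda$.}
For each $s\in S$ and each finite $e\subseteq\lambda$, choose a branch $\br(s,e)\in[S]$ through $s$ that follows $H_\beta$ from $s$ for all $\beta\in e$.
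This is possible because, at each node of $S$, the large set of children in $S$ meets the intersection of these finitely many blocking sets.

For $\alpha<\lambda$, let $S_\alpha$ be the least subset of $S$ that contains $t$ and, for each $s\in S_\alpha$ and finite $e\subseteq\alpha$, contains all nodes of $\br(s,e)$ after $s$.
These sets increase with $\alpha$, we have $|S_\alpha|\le|\alpha|+\aleph_0<\lambda$, and $S_\delta=\bigcup_{\alpha<\delta}S_\alpha$ for limit $\delta$.
As $\lambda$ is regular,
\[
g(\alpha)=\sup\{\chi(\br(s,e))\mid s\in S_\alpha,\ e\subseteq\alpha\text{ finite}\}<\lambda.
\]
The limit ordinals $\delta<\lambda$ with $g(\alpha)<\delta$ for all $\alpha<\delta$ form a closed unbounded set.
Let $\delta$ be one of them, of cofinality $\omega$, and let $\beta_0<\beta_1<\cdots$ be cofinal in $\delta$.

We choose nodes $s_k\in S_\delta$, starting with $s_0=t$.
Given $s_k$, put $\br_k=\br(s_k,\{\beta_0,\ldots,\beta_k\})$.
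Then $\chi(\br_k)\le g(\alpha)<\delta$ for some $\alpha<\delta$.
Hence $\br_k\notin G_\delta$, and in particular $\br_k$ does not follow $H_\delta$ from $s_k$.
Let $s_{k+1}$ be a node of $\br_k$ after $s_k$ that does not belong to $H_\delta(s)$, where $s$ is its parent.
Again $s_{k+1}\in S_\delta$.

Let $\br\in[S]$ be the branch through all $s_k$.
Between $s_j$ and $s_{j+1}$ it agrees with $\br_j$, so for every $k$ it follows $H_{\beta_k}$ from $s_k$.
Thus $\br\in G_\beta$ for all $\beta<\delta$.
But $\br$ deviates from $H_\delta$ infinitely often, so $\br\notin G_\delta$.
Therefore $\chi(\br)=\delta$.

\emph{Step 5: the contradiction.}
A subset of $\lambda$ is stationary if it meets every closed unbounded set.
The ordinals below $\lambda$ of cofinality $\omega$ form a stationary set, and every stationary subset of a regular uncountable cardinal splits into two disjoint stationary sets \cite[Theorem 8.10]{J03}.
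So there are disjoint stationary sets $E_0,E_1\subseteq\lambda$ of ordinals of cofinality $\omega$.
One of the sets $\chi^{-1}(E_0)$ and $D\setminus\chi^{-1}(E_0)$ is not null, and by Step 2 it includes $[S]$ for some pro-tree $S$.
Then $\chi([S])$ misses $E_1$ or $E_0$.
By Step 4, however, it meets both.
\end{proof}

\begin{theorem}\label{thm:necessary}
If $T_x$ is determined for every $x\in\Fd$, then $\jf$ is piecewise linear.
\end{theorem}
\begin{proof}
It suffices to show that whenever $\Fo\subseteq W=\tild W\subsetneq\F$, some nonempty set is linear over $W$.
We can then choose the sets $L_\alpha$ by transfinite recursion until $\F$ is exhausted.

Take $K_0$ as in Lemma~\ref{lem:sigma}.
Call $x\in K_0$ \emph{wide} if it has a window $(P,Q)$ with $P\subseteq W$ and $Q\subseteq K_0$ such that no set $P\cup\{y\}$ with $y\in Q$ supports $x$.
For $x,y\in K_0$, write $x\Rightarrow y$ if $(P,\{y\})$ is a window for $x$ for some $P\subseteq W$.
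Let $L$ be the set of $x\in K_0$ from which no wide fact can be reached in zero or more $\Rightarrow$-steps.

The set $L$ is linear over $W$.
To see this, let $A$ be a case of $x\in L$ such that $P=A\cap W$ does not support $x$.
By Lemma~\ref{lem:sigma}(a), $(P,A\cap K_0)$ is a window for $x$.
As $x$ is not wide, $P\cup\{y\}$ supports $x$ for some $y\in A\cap K_0$.
Then $x\Rightarrow y$, and so $y\in L$.

Suppose that $L=\emptyset$.
To each wide fact, assign a window that witnesses its wideness.
To each other fact $x\in K_0$, assign a window $(P,\{y\})$ that witnesses the first step $x\Rightarrow y$ of a shortest path to a wide fact.
For $x\in K_0$, let $T'_x$ be the restriction of $T_x$ that uses the assigned windows at all nodes.
It satisfies condition (i) of Theorem~\ref{thm:stationary} by Lemma~\ref{lem:sigma}(b).
It satisfies (ii) because each of its branches visits wide facts infinitely often.
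The subtree of $T'_x$ at a node ending in $y$ is a copy of $T'_y$, which is determined by Lemma~\ref{lem:restrict}.
So every subset of $[T'_x]$ is determined at every node, contradicting Theorem~\ref{thm:stationary}.
\end{proof}

\section{The Frames that Guarantee Consistency}\label{sec:result}

It remains to pass from sets of branches to supported values.
We do this through the \emph{flattening} of a system \cite{DBS15,MHBD22}.
This is the frame $\jf^\flat$ with the same facts and with a rule $x\gets\{\be(\br)\mid\br\in B_J\}$ for each $J\in\just(x)$.

\begin{proposition}\label{prop:suff}
Let $\jf$ be complementary and let $\be$ respect negation.
If $\be$ is Borel or $\jf$ is piecewise linear, then $\jf^\flat$ is complementary and $\jf$ is consistent under $\be$.

More generally, under the same hypotheses, $\SV(\tild x,I)=\tild\SV(x,I)$ holds when \eqref{eq:sv} is read in any completely distributive complete lattice $V$ with an order-reversing involution $\tild$, and $I\colon\F\to V$ commutes with $\tild$.
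\end{proposition}
\begin{proof}
Let $x\in\Fd$, $M\subseteq\F$ and $X=\Br(x)\cap\be^{-1}(M)$.
By Proposition~\ref{prop:borel} or Corollary~\ref{cor:linear}, $X$ is determined, so exactly one of the alternatives of Lemma~\ref{lem:dict} holds.
Alternative (a) says that $M$ supports $x$ in $\jf^\flat$.
As $\be$ respects negation, (b) says that $\tild(\F\setminus M)$ supports $\tild x$ in $\jf^\flat$.
By Lemma~\ref{lem:dual}, $\jf^\flat$ is complementary.

Let $s$ range over the selection functions for $x$ in $\jf^\flat$.
Then
\[
\tild\SV(x,I)
=\bigwedge_{A\in\jf^\flat(x)}\ \bigvee_{y\in A}I(\tild y)
=\bigvee_{s}\ \bigwedge_{z\in\tild\im(s)}I(z)
=\bigvee_{A\in\jf^\flat(\tild x)}\ \bigwedge_{z\in A}I(z)
=\SV(\tild x,I).
\]
The second equality is complete distributivity, which holds in particular in the three-element chain.
The third holds because, in $\jf^\flat$, each set $\tild\im(s)$ includes a case of $\tild x$, and each case of $\tild x$ includes a set $\tild\im(s)$.
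\end{proof}

\begin{proposition}\label{prop:nec}
If $\jf$ is consistent under all Borel evaluations that respect negation, then it is complementary.
If it is consistent under all evaluations that respect negation, then it is also piecewise linear.
\end{proposition}
\begin{proof}
For $x\in\Fd$ and $X\subseteq\Br(x)$, define an evaluation $\be_X$ as follows.
It is $\Tr$ on $X$ and $\Fa$ on $\Br(x)\setminus X$.
On $\Br(\tild x)$ it is given by $\be_X(\tild\br)=\tild\be_X(\br)$, and elsewhere it is $\Un$.
This evaluation respects negation.
Under it, $\SV(x,I)$ is $\Tr$ if condition (a) of Lemma~\ref{lem:dict} holds, and $\Fa$ otherwise.
Likewise, $\SV(\tild x,I)$ is $\Tr$ if condition (b) holds, and $\Fa$ otherwise.
So consistency under $\be_X$ implies that exactly one of (a) and (b) holds.

Given $M\subseteq\F$, let $X$ be the set of branches in $\Br(x)$ whose second element is in $M$.
This set is open and closed, so $\be_X$ is Borel.
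Here (a) says that $M$ supports $x$, and (b) says that $\tild(\F\setminus M)$ supports $\tild x$.
The first claim now follows from Lemma~\ref{lem:dual}.

Under the second hypothesis, the frame is therefore complementary, and by Lemma~\ref{lem:dict} every $X\subseteq\Br(x)$ is determined, for every $x\in\Fd$.
So Theorem~\ref{thm:necessary} applies.
\end{proof}

\begin{theorem}[Main theorem, restated]
A frame is consistent under all negation-respecting Borel evaluations if and only if it is complementary.
It is consistent under all negation-respecting evaluations if and only if it is complementary and piecewise linear.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} gives sufficiency and Proposition~\ref{prop:nec} gives necessity.
\end{proof}

For finite frames, the second criterion can be read off a graph.
Call a rule \emph{minimal} if its body is an inclusion-minimal case of its head.
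The \emph{dependency graph} on $\Fd$ has an edge from $x$ to $y$ if $y$ occurs in the body of a minimal rule for $x$.
Call a strongly connected component $C$ \emph{linear} if every minimal rule with head in $C$ has at most one body fact in $C$.

\begin{corollary}\label{cor:finite}
A finite complementary frame is consistent under all negation-respecting evaluations if and only if, for each strongly connected component $C$ of its dependency graph, $C$ or $\tild C$ is linear.
This can be tested in time polynomial in the size of the list of rules.
\end{corollary}
\begin{proof}
There is an edge from $x$ to $y$ exactly when $x$ has a window $(P,\{y\})$.
In that case $(\F\setminus\tild(P\cup\{y\}),\{\tild y\})$ is a window for $\tild x$, by Lemma~\ref{lem:dual}.
So $\tild$ is an automorphism of the graph.
We show that the stated condition is equivalent to piecewise linearity.

Assume the condition.
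The \emph{height} of a component is the length of the longest chain of components reachable from it; it is the same for $C$ and $\tild C$.
List the pairs $\{C,\tild C\}$ by non-decreasing height, and take a linear member of each.
Every case includes a minimal one, so the resulting sequence satisfies Definition~\ref{def:linear}.

Conversely, let $(L_\alpha)$ be as in that definition.
The body of a minimal rule for a fact in $L_\alpha$ lies in $W_\alpha\cup L_\alpha$ and has at most one element in $L_\alpha$.
By induction and symmetry, no edge leaves $W_\alpha$ or $W_\alpha\cup L_\alpha$.
So a component that meets $L_\alpha$ is included in $L_\alpha$ and is linear.
For each component $C$, one of $C$ and $\tild C$ meets some $L_\alpha$.

Finally, minimal rules and strongly connected components are computable in polynomial time.
\end{proof}

In the frame \eqref{eq:frame}, the only component is $\{p,\tild p\}$, and the rule for $\tild p$ shows that it is not linear.
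Our last example concerns the restriction to Borel sets in the first part of Theorem~\ref{thm:main}.

\begin{example}
Consider the finite complementary frame with the rules
\[
a_i\gets c_j,\qquad c_i\gets a_0,a_1,\qquad \tild a_i\gets\tild c_0,\tild c_1,\qquad \tild c_i\gets\tild a_j\qquad(i,j\in\{0,1\}).
\]
For $Y\subseteq\{0,1\}^\N$, let $X$ be the set of branches $a_0\to c_{i_0}\to a_{i_1}\to c_{i_2}\to\cdots$ with $(i_n)_n\in Y$.
Alternatives (a) and (b) of Lemma~\ref{lem:dict} say that the first, respectively the second, player has a winning strategy in the game in which they alternately choose bits and the first aims for $Y$.
So consistency under $\be_X$ implies that this game is determined.
The determinacy of all such games with $Y$ analytic implies that $0^\sharp$ exists \cite{H78}, which is false in the constructible universe.
Hence ZFC, if consistent, does not prove the first part of Theorem~\ref{thm:main} with ``analytic or co-analytic'' in place of ``Borel'', even for this one frame.
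\end{example}

\section{Conclusion}\label{sec:concl}

Complementarity and respect for negation do not by themselves make a tree-like justification system consistent.
They do if the evaluation is Borel, which covers the usual semantics of logic programming.
If arbitrary evaluations are allowed, they do so for exactly the piecewise linear frames.

The same care is needed for flattening, whose complementarity is derived in \cite{MB22} from Theorem 4.5 of that paper with a view to nested systems.
In the system of Proposition~\ref{prop:counter}, every flattened case of $p$ and of $\tild p$ contains $\Fa$.
Lemma~\ref{lem:dual} with $M=\{\Tr\}$ then shows that this flattening is not complementary.
Proposition~\ref{prop:suff} restores the property under either of our two additional hypotheses.

Our characterization concerns tree-like justifications only.
We leave open the corresponding question for graph-like justifications.

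\begin{thebibliography}{99}

\bibitem{AGT03}
F.~Afrati, M.~Gergatsoulis and F.~Toni (2003): \emph{Linearisability on Datalog programs}. Theoret. Comput. Sci. 308, pp.~199--226.

\bibitem{BBL21}
B.~Bordais, P.~Bouyer and S.~Le~Roux (2021): \emph{From Local to Global Determinacy in Concurrent Graph Games}. arXiv:2107.04081.

\bibitem{D93}
M.~Denecker (1993): \emph{Knowledge representation and reasoning in incomplete logic programming}. Ph.D. thesis, K.U.Leuven.

\bibitem{DBS15}
M.~Denecker, G.~Brewka and H.~Strass (2015): \emph{A Formal Theory of Justifications}. In: LPNMR 2015, LNCS 9345, pp.~250--264.

\bibitem{FLS14}
L.~Fishman, T.~Ly and D.~S.~Simmons (2013): \emph{Determinacy and indeterminacy of games played on complete metric spaces}. arXiv:1307.3951.

\bibitem{GS53}
D.~Gale and F.~M.~Stewart (1953): \emph{Infinite games with perfect information}. In: Contributions to the Theory of Games II, Ann. of Math. Studies 28, pp.~245--266.

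\bibitem{H78}
L.~Harrington (1978): \emph{Analytic determinacy and $0^\sharp$}. J. Symbolic Logic 43, pp.~685--693.

\bibitem{J03}
T.~Jech (2003): \emph{Set Theory}, third millennium edition. Springer.

\bibitem{K95}
A.~S.~Kechris (1995): \emph{Classical Descriptive Set Theory}. Graduate Texts in Mathematics 156, Springer.

\bibitem{M75}
D.~A.~Martin (1975): \emph{Borel determinacy}. Ann. of Math. 102, pp.~363--371.

\bibitem{MB22}
S.~Marynissen and B.~Bogaerts (2022): \emph{Tree-Like Justification Systems are Consistent}. In: ICLP 2022, EPTCS. arXiv:2208.03089.

\bibitem{MBD20}
S.~Marynissen, B.~Bogaerts and M.~Denecker (2020): \emph{Exploiting Game Theory for Analysing Justifications}. Theory Pract. Log. Program. 20(6), pp.~880--894.

\bibitem{MHBD22}
S.~Marynissen, J.~Heyninck, B.~Bogaerts and M.~Denecker (2022): \emph{On Nested Justification Systems}. Theory Pract. Log. Program. 22. Full version: arXiv:2205.04541.

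\bibitem{MPBD18}
S.~Marynissen, N.~Passchyn, B.~Bogaerts and M.~Denecker (2018): \emph{Consistency in Justification Theory}. In: NMR 2018, pp.~41--52.

\bibitem{RS87}
M.~Rubin and S.~Shelah (1987): \emph{Combinatorial problems on trees: partitions, $\Delta$-systems and large free subtrees}. Ann. Pure Appl. Logic 33, pp.~43--81.

\end{thebibliography}

\end{document}
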